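\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Exact $L_2$ Performance Limits of Reset Unknown Input Observers for Noise-Free Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far resetting can reduce the $L_2$ estimation error of an Unknown Input Observer (UIO). The plant is linear and noise-free, and it satisfies the usual matching and detectability conditions. The observer has constant gains, any number of auxiliary states and a jump of rank at most $r$. Neither the size of the gains nor the reset frequency is limited. For plants without invariant zeros, the infimum of the mean squared $L_2$ error over all gains, orders and convergent reset laws is shown to equal that of a linear UIO which injects $r$ additional, optimally placed sensors. This value is the minimum of a Riccati expression over a compact set. It is approached by a periodic reset schedule, with no auxiliary states if $r$ does not exceed the number of outputs. Hence reset laws that measure the whole estimation error have no advantage, and a jump of rank one improves on every linear UIO unless the linear infimum is already zero. For plants with invariant zeros and a Gaussian initial error, the exact limit of implementable reset laws is also obtained.
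\end{abstract}

\section{Introduction}
An unknown input observer reconstructs the state of a plant while some of its inputs remain unmeasured. For linear plants the existence conditions and the design are classical \cite{hautus,darouach}. It is also classical that high gain does not in general make the transient error of a linear observer small \cite{ks}. Fast poles cause peaking, and the $L_2$ norm of the error stays above a positive limit.

Reset elements were introduced to escape limitations of this kind. They go back to the Clegg integrator \cite{clegg}, and a specification that is met by a reset controller but by no linear one is given in \cite{beker}. Jumps and periodic operation can also recover state feedback performance from output measurements. This is done in \cite{savkin} with a controller of twice the plant order, and in \cite{luo} by splitting each period into an estimation phase and a control phase. In \cite{dinh}, one reset of the controller recovers the optimal cost from the reset time on.

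In estimation, reset observers were developed in \cite{paesa1,paesa2}. Finite-time convergence is obtained in \cite{raff} by resetting an observer of enlarged order, and resets triggered by the residual are studied in \cite{torben,kant}. The closest work is that of Hosseini, Khayatian, Karimaghaee, Fiacchini and Dav\'o \cite{source}, who introduced the Reset UIO (R-UIO) to reduce the $L_2$ norm and the settling time of the error; see \cite{hosseini2} for a nonlinear extension. They first design an ideal reset law, which needs the whole estimation error. They then replace it by a conservative law computed from boundary trajectories, and they ask for less conservative laws with a stability proof. These works give particular designs and sufficient conditions. To our knowledge, none of them finds the best $L_2$ error over all reset laws, or the loss caused by not measuring the error.

Both questions are answered here for noise-free plants, with no bound on the gains or on the reset frequency. The relevant parameter is the rank $r$ of the jump. For plants without invariant zeros, the following three classes have the same optimal mean squared $L_2$ error $J_r$:
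\begin{enumerate}
\item convergent R-UIOs of any order and reset rank at most $r$, with arbitrary reset laws;
\item R-UIOs of reset rank at most $r$ with a periodic schedule fixed in advance;
\item linear UIOs that inject $r$ additional scalar measurements of the designer's choice.
\end{enumerate}
In this sense one reset direction is worth exactly one sensor. The value $J_r$ is given by a Riccati formula. There is an explicit integer $d$ such that $J_r=0$ for $r\ge d$ and $0<J_r\le(1-r/d)J_0$ for $r<d$, where $J_0$ is the linear limit. With invariant zeros the ideal and the implementable laws can differ. For a Gaussian initial error we compute the implementable limit in all cases, and the ideal limit in all but one degenerate case.

The lower bound combines singular filtering \cite{bryson} with cheap control \cite{young}. The main step is the converse. One constant reset matrix, which almost reflects $r$ components of the residual, can realize any feedback of the observable error in $r$ directions through the timing of the resets alone. The construction borrows the two-phase idea of \cite{luo} and a standard change of variables for highly oscillatory inputs \cite{kurzweil}, but no gain varies with time.

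Section \ref{sec:cuio} computes the limit of linear UIOs with additional sensors. Section \ref{sec:ruio} treats the R-UIO with full and with partial state measurement and ends with the main result, Theorem \ref{thm:main}. Section \ref{sec:ex} contains an example and Section \ref{sec:con} concludes.

\section{Conventional UIO (C-UIO)}\label{sec:cuio}
The plant is
\begin{equation}\label{plant}
\dot x=Ax+Bu+Dv,\qquad y=Cx,
\end{equation}
with state $x\in\R^n$, known input $u$, unknown input $v\in\R^m$ and output $y\in\R^p$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L_2(0,\infty)$. The following assumption holds throughout.

\begin{assumption}
$\rank C=p$, $\rank CD=\rank D=m$, and $(C,A_0)$ is detectable, where $A_0=(I-D(CD)^+C)A$.
\end{assumption}

The C-UIO used in \cite{source} is
\begin{equation}\label{cuio}
\dot Z=NZ+MBu+Ly,\qquad \hat x=Z-Ey,
\end{equation}
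where $Y$ and $K$ are free and
\begin{gather*}
E=-D(CD)^++Y(I-CD(CD)^+),\qquad M=I+EC,\\
N=MA-KC,\qquad L=K(I+CE)-MAE.
\end{gather*}
For every $v$, the error $e=\hat x-x$ satisfies $\dot e=Ne$, and $N=A_0+YCA_0-KC$. Define
\[
\cK=\ker C\cap\ker CA_0,\qquad d=\dim\cK,\qquad \cU=\bigcap_{k\ge0}\ker CA_0^k\subseteq\cK .
\]
The possible matrices $N$ are exactly those that agree with $A_0$ on $\cK$. The eigenvalues of $A_0$ on $\cU$ are the invariant zeros of $(A,D,C)$. We enlarge this class in three ways.

\emph{Auxiliary states.} Append to \eqref{plant} $\nu\ge0$ states that are identically zero and measured, and apply \eqref{cuio} to the enlarged plant. Let $\xi\in\R^\nu$ be the estimate of the new states, and put
\[
\chi=\begin{bmatrix}e\\ \xi\end{bmatrix},\qquad \iota=\begin{bmatrix}I_n\\0\end{bmatrix},\qquad C_a=\diag(C,I_\nu).
\]
Then $\dot\chi=N\chi$, where $N$ is any matrix such that $N\iota-\iota A_0$ vanishes on $\cK$. Such matrices are called \emph{admissible}. Proportional-integral observers and arbitrary linear filters of the residual are included in this way.

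\emph{Initialization.} Let $\hat x_0$ be a prior guess and $e_0=\hat x_0-x(0)$. Since $y(0)$ is available, $Z(0)$ can be chosen so that
\begin{equation}\label{init}
\chi(0)=(\iota+\Gamma_0C)e_0
\end{equation}
with a free matrix $\Gamma_0$. When $e_0$ is random, we put $\Sigma=\mathbb E\,e_0e_0^T$ and call $\mathbb E\|e\|^2$ the \emph{cost}.

\emph{Additional sensors.} Suppose that $y_s=Fx\in\R^r$ is also measured and that the injection $R(y_s-F\hat x)$ is added to $\dot Z$. The signal $y_s$ is used nowhere else. Then
\[
\dot\chi=W\chi,\qquad W=N-RF\iota^T .
\]
If $W$ is Hurwitz, this observer is called an \emph{$r$-sensor UIO}, and its error is denoted by $e_W$. Both $R$ and $F$ are free. Thus a Hurwitz matrix $W$ defines an $r$-sensor UIO if and only if
\begin{equation}\label{rankW}
\rank\,(W\iota-\iota A_0)|_{\cK}\le r .
\end{equation}

Let $\Sigma>0$ and $0\le r<d$. Let $\mathcal V_r$ be the compact set of matrices $V\in\R^{n\times(d-r)}$ with $\im V\subseteq\cK$ and $V^T\Sigma^{-1}V=I$. For $V\in\mathcal V_r$ put $a=V^T\Sigma^{-1}A_0V$, and let $X_V>0$ be the stabilizing solution of
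\begin{equation}\label{are}
aX+Xa^T-X\,(V^TA_0^T\Sigma^{-1}A_0V-a^Ta)\,X+I=0 .
\end{equation}
Define
\begin{equation}\label{Jr}
J_r(\Sigma)=\min_{V\in\mathcal V_r}\tr(VX_VV^T)\quad(r<d),\qquad J_r(\Sigma)=0\quad(r\ge d).
\end{equation}

\begin{theorem}\label{thm:lin}
For $\Sigma>0$, the number $J_r(\Sigma)$ is well defined and is the infimum of the cost over $r$-sensor UIOs of all orders. It is approached with $\nu=0$ and $\Gamma_0=0$.
\end{theorem}

\begin{proof}
If $r\ge d$, take $W=-\mu I$ and let $\mu\to\infty$. Let $r<d$ and $V\in\mathcal V_r$. Complete $V$ to a $\Sigma^{-1}$-orthonormal basis $[V\ \bar V]$. Then $\Sigma=VV^T+\bar V\bar V^T$ and $A_0V=Va+\bar Vb$ for some $b$, and the bracket in \eqref{are} is $b^Tb$.

If $aq=\lambda q$ and $bq=0$ with $q\ne0$, then $Vq$ is an eigenvector of $A_0$ in $\ker C$, so $\operatorname{Re}\lambda<0$. Hence $(b,a)$ is detectable. Therefore $X=X_V$ exists and is continuous in $V$, and the minimum in \eqref{Jr} is attained.

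Put $\tilde V=\bar V+VXb^T$. Let $\Theta(t)$ be any smooth, exponentially decaying matrix function with
\begin{equation}\label{constraint}
\Theta(0)V=V,\qquad \dot\Theta V=\Theta A_0V .
\end{equation}
By \eqref{are}, the derivative of $\Theta VXV^T\Theta^T$ is $\Theta(\tilde V\tilde V^T-\Sigma)\Theta^T$. Integration gives
\begin{equation}\label{square}
\int_0^\infty\Theta\Sigma\Theta^Tdt=VXV^T+\int_0^\infty\Theta\tilde V\tilde V^T\Theta^Tdt .
\end{equation}

Consider an $r$-sensor UIO. By \eqref{rankW} there is $V\in\mathcal V_r$ with $W\iota V=\iota A_0V$. The error is $\Theta(t)e_0$ with $\Theta(t)=\iota^T\ex^{Wt}(\iota+\Gamma_0C)$. Since $CV=0$ and $CA_0V=0$, this function satisfies \eqref{constraint}. By \eqref{square} the cost is at least $J_r(\Sigma)$.

Conversely, take a minimizing $V$ and define $W_\mu\in\R^{n\times n}$ on the basis $[V\ \tilde V]$ by
\[
W_\mu V=A_0V=V(a-Xb^Tb)+\tilde Vb,\qquad W_\mu\tilde V=-\mu\tilde V .
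\]
For $\mu>0$ this matrix is Hurwitz and satisfies \eqref{rankW}. For $\Theta=\ex^{W_\mu t}$ the last term of \eqref{square} is $\tilde V\tilde V^T/(2\mu)$, which tends to zero.
\end{proof}

\begin{corollary}\label{cor:gain}
Let $r<d$ and $P_r=VX_VV^T$ for a minimizer $V$ in \eqref{Jr}. Then
\[
J_{r+1}\le J_r-\lambda_{\max}(P_r)\le\frac{d-r-1}{d-r}\,J_r,\qquad 0<J_r\le\Big(1-\frac rd\Big)J_0 .
\]
\end{corollary}

\begin{proof}
The matrix $P_r\ge0$ has rank $d-r$ and range $\im V$. So only the first inequality needs proof, and only when $r+1<d$. Let $Q$ be the orthogonal projector onto the complement, within $\im V$, of a leading eigenvector of $P_r$. Take $V'\in\mathcal V_{r+1}$ with $\im V'=\im Q$. Then $Q\ex^{W_\mu t}$ satisfies \eqref{constraint} for $V'$. Applying \eqref{square} to $V'$ and to $V$, and letting $\mu\to\infty$, gives $J_{r+1}\le\tr(QP_rQ)=J_r-\lambda_{\max}(P_r)$.
\end{proof}

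\section{Reset UIO (R-UIO)}\label{sec:ruio}
An R-UIO has no additional sensors. It flows as a C-UIO with $\nu$ auxiliary states, and at each reset instant it jumps according to
\[
Z^+=Z+\Gamma\begin{bmatrix}C\hat x-y\\ \xi\end{bmatrix}
\]
with a constant matrix $\Gamma$. If $T_R$ is the locally finite sequence of reset instants, the error dynamics is
\begin{equation}\label{reset}
\left\{\begin{array}{ll}
\dot\chi=N\chi, & t\notin T_R,\\
\chi^+=H\chi, & t\in T_R,
\end{array}\right.\qquad H=I+\Gamma C_a .
\end{equation}
Here $N$ is admissible but need not be Hurwitz. The \emph{reset rank} is $\rank(H-I)$. The observer of \cite{source} is the case $\nu=0$, $\Gamma=(I-A_R)E$, where $A_R$ is its after-reset matrix, so its reset rank is at most $p$. An observer that resets $r$ integrators to zero has reset rank $r$.

A \emph{reset law} is any measurable rule that assigns $T_R$ to the initial data $(e_0,\chi(0))$. As \eqref{reset} has no input, this includes the laws that monitor the whole error. The R-UIO is \emph{convergent} if $\chi\in L_2$ for all initial data, whether or not they satisfy \eqref{init}.

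A reset law is \emph{implementable} if $T_R$ does not change when the same vector of $\cU$ is added to $e_0$ and to $e(0)$. Such a vector never appears in the residual $C\hat x-y$. Hence every law driven by the residual, by $\xi$, by a clock or by the boundary trajectories of \cite{source} is implementable. A \emph{schedule} is a sequence $T_R$ fixed in advance.

\subsection{R-UIO with full-state measurement}
We first bound what any reset law can achieve, even if it knows $e$. For an invertible matrix $[T\ R]$, write $\chi=Tz+Rw$ and let $N_{ij}$ be the blocks of $N$ in the coordinates $(z,w)$. If $\im(H-I)\subseteq\im R$, then $z$ does not jump and
\begin{equation}\label{zeq}
\dot z=N_{11}z+N_{12}w .
\end{equation}
We now regard $w$ as a free input of \eqref{zeq}, and $e=\iota^T(Tz+Rw)$ as its output.

\begin{lemma}\label{lem:lq}
Suppose that \eqref{zeq} has a solution $(z,w)\in L_2$ from every $z(0)$. Then for every $\epsilon>0$ there is $G$ such that $N_{11}+N_{12}G$ is Hurwitz and the output $e_G$ produced by $w=Gz$ satisfies
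\[
\|e_G\|^2\le\|e\|^2+\epsilon|z(0)|^2
\]
for every $L_2$ solution of \eqref{zeq} with the same $z(0)$.
\end{lemma}

\begin{proof}
An uncontrollable mode in the closed right half-plane would contradict the hypothesis, so $(N_{11},N_{12})$ is stabilizable. For $\delta>0$ the form $|e|^2+\delta|\xi|^2$ is positive definite in $(z,w)$. The corresponding linear quadratic problem has a stabilizing optimal gain $G_\delta$ and a value $z(0)^T\Pi_\delta z(0)$. As $\delta\downarrow0$, the matrices $\Pi_\delta$ decrease to some $\Pi_0\ge0$. Every $L_2$ solution satisfies $\|e\|^2+\delta\|\xi\|^2\ge z(0)^T\Pi_0z(0)$ for all $\delta>0$, and hence for $\delta=0$. Take $G=G_\delta$ with $\Pi_\delta\le\Pi_0+\epsilon I$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every convergent R-UIO of reset rank at most $r$ and every $\epsilon>0$, there is an $r$-sensor UIO of the same order such that
\[
\|e_W\|^2\le\|e\|^2+\epsilon|\chi(0)|^2
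\]
for every $L_2$ solution of \eqref{reset}, whatever its reset instants. Both observers start from the same $\chi(0)$.
\end{theorem}

\begin{proof}
If $H=I$, take $W=N$. Otherwise let the columns of $R$ be a basis of $\im(H-I)$, and take $G$ from Lemma \ref{lem:lq}. Define $W$ by \eqref{zeq} together with
\[
\frac{d}{dt}(w-Gz)=-\mu(w-Gz),\qquad\mu>0 .
\]
Then $W$ is Hurwitz. Also $\im(W-N)\subseteq\im R$, so \eqref{rankW} holds. We have $\|w-Gz\|=O(\mu^{-1/2})|\chi(0)|$, and this signal drives the stable system
\begin{equation}\label{driven}
\dot z=(N_{11}+N_{12}G)z+N_{12}(w-Gz).
\end{equation}
Hence $\|e_W-e_G\|=O(\mu^{-1/2})|\chi(0)|$, and it suffices to take $\mu$ large.
\end{proof}

\subsection{R-UIO with partial state measurement}
The feedback $w=Gz$ uses errors that are not measured. We show that a schedule can reproduce it, provided that it does not depend on $\cU$. The first step is a choice of coordinates in which $w$ is measured.

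\begin{lemma}\label{lem:form}
Let $W$ define an $r$-sensor UIO with $1\le r\le p+\nu$. After an arbitrarily small perturbation of $W$, there are an admissible $N$ and matrices $R$, $S$, $T$ with
\[
\im(W-N)\subseteq\im R,\qquad SC_aR=I_r,\qquad \im T=\ker SC_a,
\]
such that, in the coordinates $\chi=Tz+Rw$ and for every $\delta>0$,
\begin{equation}\label{span}
\operatorname{span}\{\ex^{-N_{22}t}N_{21}\ex^{N_{11}t}:0\le t\le\delta\}=\cG:=\{G:\ G\,\cU=0\}.
\end{equation}
Here $\cU$ is identified with the subspace $\iota\,\cU\subseteq\im T$ of the $z$-space.
\end{lemma}

\begin{proof}
Write $W=N-RF\iota^T$. We perturb $N$ and $R$, keeping $W$ Hurwitz. The subspace $\iota\,\cU$ lies in $\ker C_a$ and is invariant under every admissible matrix. In this proof, eigenvalues, eigenvectors and observability refer to the quotient by this subspace.

The admissible matrices form an affine space. Those with simple eigenvalues and with $(C_a,N)$ observable form the complement of an algebraic subset. This complement is nonempty, by pole placement applied to $(C_a,\diag(A_0,0))$, and so it is dense. Move $N$ into it.

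Choose $S$ of rank $r$ such that $SC_a$ annihilates no eigenvector of $N$. Perturb $R$ so that $SC_aR$ is invertible, and replace $S$ by $(SC_aR)^{-1}S$. Let the columns of $T$ be a basis of $\ker SC_a$. By the Hautus test, $(N_{21},N_{11})$ is observable. Replacing $R$ by $R+T\Xi$ leaves $N_{21}$ unchanged and turns $N_{11}$ into $N_{11}-\Xi N_{21}$. By the same density argument, an arbitrarily small $\Xi$ makes the eigenvalues $\mu_j$ of $N_{11}$ simple. Its eigenvectors $q_j$ satisfy $N_{21}q_j\ne0$.

Adding $R\Delta SC_a$ to $N$, with $W$ fixed, changes only $N_{22}$. It preserves admissibility and the inclusion $\im(W-N)\subseteq\im R$. Thus $N_{22}$ is free. Give it a real basis of left eigenvectors $\theta_i$ with $\theta_i^TN_{21}q_j\ne0$ for all $i,j$, and real eigenvalues $\lambda_i$ for which the numbers $\mu_j-\lambda_i$ are pairwise distinct. The curve in \eqref{span} lies in $\cG$, and its coordinates
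\[
\theta_i^T\ex^{-N_{22}t}N_{21}\ex^{N_{11}t}q_j=(\theta_i^TN_{21}q_j)\,\ex^{(\mu_j-\lambda_i)t}
\]
are linearly independent on $[0,\delta]$. Therefore no nonzero linear functional on $\cG$ annihilates the curve.
\end{proof}

With these matrices, the proposed R-UIO has a single tuning parameter $\ell>0$:
\begin{equation}\label{design}
N_\ell=N-\ell RSC_a,\qquad H_\ell=I-(1+\ex^{1/\ell})RSC_a .
\end{equation}
The matrix $N_\ell$ is admissible and the reset rank is $r$. The flow damps the measured signal $w=SC_a\chi$ at rate $\ell$, and each reset multiplies $w$ by $-\ex^{1/\ell}$. We compare this observer with the sampled system
\begin{equation}\label{sampled}
\dot\chi=N\chi\quad(t\ne kh),\qquad z^+=z,\quad w^+=G_kz\quad(t=kh,\ k=0,1,\dots).
\end{equation}

\begin{lemma}\label{lem:timing}
Let $h>0$ and let $G_k\in\cG$ be constant for $k\ge k_0$. Suppose that \eqref{sampled} is exponentially stable. Then for all large $\ell$ there is a schedule with a positive dwell time, $h$-periodic for $t\ge k_0h$, under which the R-UIO \eqref{design} is exponentially stable. The schedules can be chosen so that the transition matrix of the R-UIO converges in $L_2(0,\infty)$ to that of \eqref{sampled} as $\ell\to\infty$.
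\end{lemma}

\begin{proof}
We first work on $[0,h]$. For a scalar function $g$ with $g$ and $1/g$ bounded, let $\Psi_g$ be the transition matrix of
\begin{equation}\label{gsys}
\dot z=N_{11}z+gN_{12}\sigma,\qquad \dot\sigma=g^{-1}N_{21}z+N_{22}\sigma,
\end{equation}
and put $\Phi_g=\diag(I,gI)\Psi_g$. Let $j(t)$ be the number of resets up to time $t$. The substitution $w=g\sigma$ shows that the transition matrix of \eqref{design} is $\Phi_g$ with
\begin{equation}\label{gj}
g(t)=(-1)^{j(t)}\exp\big(j(t)/\ell-\ell t\big).
\end{equation}
Call a matrix function \emph{attainable} if it is the limit as $\ell\to\infty$, both in $L_2(0,h)$ and at $t=h$, of such transition matrices with finitely many distinct reset instants in $(0,h)$. A limit of attainable functions, in the same sense, is attainable.

\emph{Step 1: $\Phi_{g_*}$ is attainable if $g_*$ is a step function, constant near $h$, with $0<\eta\le|g_*|\le1$.}
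Let $j_*(t)$ be the least integer such that
\[
j_*(t)\ge\ell^2t+\ell\ln|g_*(t)|,\qquad(-1)^{j_*(t)}=\operatorname{sign}g_*(t).
\]
Put $j(t)=\max\{0,\max_{s\le t}j_*(s)\}$. This function is nondecreasing, and \eqref{gj} gives $\eta\le|g|\le\ex^{2/\ell}$.

Let $t$ belong to a step of $g_*$ that starts at $t_0$, and suppose that $\ell^2(t-t_0)\ge2+\ell\ln(1/\eta)$. Then $j_*(t)\ge\ell^2t_0+2\ge j_*(s)$ for $s\le t_0$, and $j_*$ is nondecreasing on the step. Hence $j(t)=j_*(t)$ and $1\le g(t)/g_*(t)\le\ex^{2/\ell}$. So $g\to g_*$ almost everywhere and at $t=h$.

Some of the resets counted by $j$ may coincide. Move them to distinct instants of $(0,h)$, each by less than $1/\ell$, and so little that $j$ changes on a set of measure less than $1/\ell$. This preserves $g(h)$ and changes the bounds on $|g|$ by a factor of at most $3$. Thus $g\to g_*$ and $1/g\to1/g_*$ in $L_2(0,h)$. By Gronwall's inequality $\Psi_g\to\Psi_{g_*}$ uniformly, which proves the claim.

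\emph{Step 2: for $G\in\cG$, the function $\ex^{Nt}\left[\begin{smallmatrix}I&0\\G&0\end{smallmatrix}\right]$ is attainable.}
Fix $0<\delta<h$ and $0<c<1$. By \eqref{span} there is a continuous scalar function $\phi$ with
\[
\int_0^\delta\phi(t)\,\ex^{-N_{22}t}N_{21}\ex^{N_{11}t}dt=G/c .
\]
Let $0<\eta<c$ with $1/\eta>\max|\phi|$. The primitive $\int_0^t\phi$ can be approximated within $\eta$ on $[0,\delta]$ by a continuous piecewise linear function $\vartheta_\eta$ with $\vartheta_\eta(0)=0$ and slopes $\pm1/\eta$. Put $g_\eta=1/\dot\vartheta_\eta=\pm\eta$ on $[0,\delta)$ and $g_\eta=c$ on $[\delta,h]$. By Step 1, $\Phi_{g_\eta}$ is attainable.

On $[0,\delta]$, the variable $\tilde\sigma=\sigma-\vartheta_\eta N_{21}z$ turns \eqref{gsys} into
\[
\dot z=N_{11}z+g_\eta N_{12}(\tilde\sigma+\vartheta_\eta N_{21}z),\qquad
\dot{\tilde\sigma}=N_{22}(\tilde\sigma+\vartheta_\eta N_{21}z)-\vartheta_\eta N_{21}\dot z .
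\]
These coefficients converge uniformly as $\eta\to0$. Hence $\Psi_{g_\eta}$ converges uniformly on $[0,\delta]$ to the transition matrix of
\[
\dot z=N_{11}z,\qquad\dot\sigma=\phi N_{21}z+N_{22}\sigma .
\]
On $[\delta,h]$ the pair $(z,c\sigma)$ flows with $N$. So $\Phi_{g_\eta}$ converges uniformly to the function that equals $\diag(\ex^{N_{11}t},0)$ on $[0,\delta)$ and
\[
\ex^{N(t-\delta)}\begin{bmatrix}\ex^{N_{11}\delta}&0\\0&\ex^{N_{22}\delta}\end{bmatrix}\begin{bmatrix}I&0\\G&cI\end{bmatrix}
\]
on $[\delta,h]$. Letting $c,\delta\to0$ proves the claim.

\emph{Step 3: concatenation.}
On $(kh,(k+1)h)$ use the reset pattern given by Step 2 for $G_k$. Only finitely many patterns occur, and all of them use the same matrices \eqref{design}. The transition matrix over a period with $k\ge k_0$ converges to that of \eqref{sampled}, which is Schur. Indeed, exponential stability is meant uniformly in the initial time, so it applies to the periodic part. For large $\ell$ the powers of these matrices therefore have a common geometric bound. This gives exponential stability. The $L_2$ convergence follows by dominated convergence in the sum over the periods.
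\end{proof}

We also need an elementary estimate. Suppose that $G_k=G$ for all $k$ and that $N_{11}+N_{12}G$ is Hurwitz. Over one period of \eqref{sampled}, $z$ is multiplied by $I+h(N_{11}+N_{12}G)+O(h^2)$. Hence there are $c,\alpha>0$ such that, for all small $h$ and all $t>0$,
\begin{equation}\label{hold}
|\chi(t)|\le c\,\ex^{-\alpha t}|z(0)|,\qquad|w(t)-Gz(t)|\le c\,h\,\ex^{-\alpha t}|z(0)| .
\end{equation}
The converse of Theorem \ref{thm:lower} can now be stated.

\begin{theorem}\label{thm:upper}
Let $\cU=\{0\}$ and $1\le r\le p+\nu$. For every $r$-sensor UIO of order $n+\nu$ and every $\epsilon>0$, there is an exponentially stable R-UIO of the same order, with reset rank $r$ and a periodic schedule with positive dwell time, such that
\[
\|e\|^2\le\|e_W\|^2+\epsilon|\chi(0)|^2\qquad\text{for all }\chi(0).
\]
\end{theorem}

\begin{proof}
The quadratic form $\|e_W\|^2$ is continuous in the Hurwitz matrix $W$, so we may assume that $W$ is as in Lemma \ref{lem:form}. The solutions of $\dot\chi=W\chi$ are $L_2$ solutions of \eqref{zeq}. Lemma \ref{lem:lq} gives a stabilizing $G$ with $\|e_G\|^2\le\|e_W\|^2+\frac\epsilon2|\chi(0)|^2$, and $G\in\cG$ because $\cU=\{0\}$. By \eqref{driven} and \eqref{hold}, the error of \eqref{sampled} with $G_k=G$ differs from $e_G$ by $O(h)|\chi(0)|$ in $L_2$. Take $h$ small, and then take $\ell$ large in Lemma \ref{lem:timing}.
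\end{proof}

\begin{remark}\label{rem:source}
For $\nu=0$, the observer \eqref{design} can be taken in the form used in \cite{source}. The choice $Y=-C^T(CC^T)^{-1}$ gives $CE=-I$, so $E$ has full column rank for an open dense set of $Y$. This can be imposed in the first perturbation of Lemma \ref{lem:form}, since all later changes of $N$ affect only $K$. Then $A_R=I-\Gamma E^+$ gives $\Gamma=(I-A_R)E$.
\end{remark}

\begin{remark}
Theorems \ref{thm:lower} and \ref{thm:upper} hold for each initial condition. So if $\cU=\{0\}$, every convergent R-UIO is matched within $\epsilon|\chi(0)|^2$ by a periodically scheduled one of the same order and reset rank, in general with different gains. In particular, the two classes have the same optimal worst-case error over a polytope of initial errors.
\end{remark}

The matrix $N_\ell$ need not be Hurwitz. If more auxiliary states are accepted, a stable base observer and resets to zero are enough. The idea is to block the peaking of a high-gain observer, as is done by saturation in \cite{khalil}.

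\begin{proposition}\label{prop:clegg}
Let $\cU=\{0\}$, let $W$ define an $r$-sensor UIO of order $n$, and let $\epsilon>0$. There is an R-UIO with $\nu=n+r$ and a Hurwitz flow matrix, which resets $r$ auxiliary states to zero at finitely many scheduled instants, such that $\|e-e_W\|\le\epsilon|e(0)|$ when $\xi(0)=0$.
\end{proposition}

\begin{proof}
Write $W=N-RF$ and perturb $N$ so that $(C,N)$ is observable. With $\xi=(w,\hat e)$, take
\[
\dot e=Ne-Rw,\quad\dot w=\mu(F\hat e-w),\quad\dot{\hat e}=N\hat e-Rw+K_\beta C(e-\hat e),\quad w^+=0 .
\]
The flow matrix is admissible. The difference $e-\hat e$ evolves with $N-K_\beta C$. Using the observer canonical form, choose $K_\beta$ so that this difference is bounded by $c\beta^{n-1}\ex^{-\beta t}|e(0)|$ for $\beta\ge1$.

When $\hat e=e$, the variable $\tilde w=w-Fe$ satisfies $\dot e=We-R\tilde w$ and $\dot{\tilde w}=-\mu\tilde w-F\dot e$. By the small-gain theorem this system is stable for large $\mu$, and $\|e-e_W\|=O(\mu^{-1/2})|e(0)|$ if $w(0)=0$. Fix a large $\mu$. The whole flow matrix is then Hurwitz.

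Reset at $t=k\delta/k_1$, $k=1,\dots,k_1$. For fixed $\delta$ and $\beta$, as $k_1\to\infty$ we have $w\to0$ and $e(t)\to\ex^{Nt}e(0)$ uniformly on $[0,\delta]$. After time $\delta$, the stable $(e,w)$-system is driven by $e-\hat e$, whose norm in $L_2(\delta,\infty)$ tends to zero as $\beta\to\infty$. Choose $\delta$ small, then $\beta$ large, and then $k_1$ large.
\end{proof}

When $\cU\ne\{0\}$, a schedule cannot imitate a sensor that sees $\cU$ for all initial errors at once. It can still do so on suitable subspaces.

\begin{lemma}\label{lem:sub}
Let $W$ be as in Lemma \ref{lem:form}, let $\cO\subseteq\ker C$ be a subspace with $\cO\cap\cU=\{0\}$, and let $\epsilon>0$. There is a system \eqref{sampled} that satisfies the hypotheses of Lemma \ref{lem:timing} and has $\|e-e_W\|\le\epsilon|\chi(0)|$ for all $\chi(0)\in\iota\,\cO$.
\end{lemma}

\begin{proof}
Since $W$ is Hurwitz, $(N_{11},N_{12})$ is stabilizable. Moreover $N_{11}$ is Hurwitz on its invariant subspace $\cU$. Stabilizing the quotient gives $G_\infty\in\cG$ with $N_{11}+N_{12}G_\infty$ Hurwitz.

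Let $(\bar z(t),\bar w(t))$ be the coordinates of $\ex^{Wt}\iota$, regarded as linear maps on $\cO$. As $\cO\subseteq\ker C$, we have $\bar w(0)=0$, and $\bar z(0)$ is injective modulo $\cU$. Consider the motion that starts from the same point, flows with $N$, and sets $w$ to $\bar w(kh)$ at $t=kh$. For each $k$, the map $z(kh)$ is analytic in $h$ and equals $\bar z(0)$ at $h=0$. So, for $h$ outside a countable set, all these maps are injective modulo $\cU$. Then $\bar w(kh)=G_kz(kh)$ for some $G_k\in\cG$.

Use these $G_k$ while $kh<\tau$, and use $G_\infty$ afterwards. By Gronwall's inequality, up to the switching time the motion converges uniformly to $(\bar z,\bar w)$ as $h\to0$. By \eqref{hold}, the $L_2$ norm of the rest of the motion is at most $c'(|\bar z(\tau)|+o(1))$, where $c'$ does not depend on $h$ or $\tau$. Choose $\tau$ large and then $h$ small.
\end{proof}

\subsection{Exact performance limit}
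Let $J_r^{\rm full}$ be the infimum of the cost over all convergent R-UIOs of any order and of reset rank at most $r$. Let $J_r^{\rm part}$ be the same infimum over implementable reset laws. Let $e_u$ be the $\Sigma^{-1}$-orthogonal projection of $e_0$ onto $\cU$, and put
\[
\Sigma_u=\mathbb E\,e_ue_u^T,\qquad\Sigma_o=\Sigma-\Sigma_u,\qquad c_u=\mathbb E\int_0^\infty|\ex^{A_0t}e_u|^2dt .
\]

\begin{theorem}\label{thm:main}
Let $\Sigma>0$ and $r\ge0$, and let $J_r$ be given by \eqref{Jr}.
\begin{enumerate}
\item[(a)] If $\cU=\{0\}$, then
\[
J_r^{\rm full}=J_r^{\rm part}=J_r(\Sigma).
\]
This value is approached with periodic schedules and $\nu=\max\{0,r-p\}$. It is also approached with $\nu=n+r$, a Hurwitz flow matrix and finitely many resets to zero.
\item[(b)] If $e_0$ is Gaussian with zero mean, then for every $\cU$
\[
J_r^{\rm part}=c_u+\lim_{s\downarrow0}J_r(\Sigma_o+s\Sigma_u).
\]
This value is approached with eventually periodic schedules and $\nu=\max\{0,r-p\}$.
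\item[(c)] If $e_0$ is Gaussian with zero mean and $\cU\ne\ker C$, then $J_r^{\rm full}=J_r(\Sigma)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorems \ref{thm:lin} and \ref{thm:lower} give $J_r^{\rm part}\ge J_r^{\rm full}\ge J_r(\Sigma)$ in all cases. For the upper bounds we may assume $r\ge1$, since a $0$-sensor UIO is itself an R-UIO. Whenever Lemma \ref{lem:form} is needed, a matrix $W$ of order $n$ is first replaced by $\diag(W,-I_\nu)$ with $\nu=\max\{0,r-p\}$.

(a) Apply Theorem \ref{thm:upper} or Proposition \ref{prop:clegg} to the observers of Theorem \ref{thm:lin}.

(b) The vector $e_o=e_0-e_u$ is independent of $e_u$ and has covariance $\Sigma_o$. Let $J^o$ be the infimum of the cost of $r$-sensor UIOs for the initial error $e_o$. The cost of a fixed linear observer is linear and monotone in the covariance. Exchanging two infima in Theorem \ref{thm:lin} gives
\[
J^o=\inf_{s>0}J_r(\Sigma_o+s\Sigma_u)=\lim_{s\downarrow0}J_r(\Sigma_o+s\Sigma_u),
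\]
and shows that $J^o$ is approached with $\nu=0$ and $\Gamma_0=0$.

Under an implementable law, $T_R$ depends only on $e_o$. On $\iota\,\cU$, the matrix $N$ acts as $A_0$ and $H$ acts as the identity. Hence $e(t)=e'(t)+\ex^{A_0t}e_u$, where $e'$ is the response to $e_o$. Conditioning on $e_o$ gives
\begin{equation}\label{split}
\mathbb E\|e\|^2=\mathbb E\|e'\|^2+c_u .
\end{equation}
By Theorem \ref{thm:lower}, $\mathbb E\|e'\|^2\ge J^o$. This is the lower bound.

For the upper bound, take $W$ nearly optimal for $J^o$ and as in Lemma \ref{lem:form}. Write $e_o=e_1+e_2$ with $e_1=\Sigma C^T(C\Sigma C^T)^{-1}Ce_0$. Then $e_2$ lies in the $\Sigma^{-1}$-orthogonal complement $\cO$ of $\cU$ in $\ker C$. As $e_1$ and $e_2$ are independent, the cost of $W$ for $e_2$ is at most its cost for $e_o$. Choose
\[
\Gamma_0=-\iota\,\Sigma C^T(C\Sigma C^T)^{-1},
\]
so that $e'$ starts from $\iota e_2\in\iota\,\cO$. Lemmas \ref{lem:sub} and \ref{lem:timing} give schedules for which $\mathbb E\|e'\|^2$ is arbitrarily close to $J^o$. Now use \eqref{split}.

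(c) Take $W$ nearly optimal for $\Sigma$ and as in Lemma \ref{lem:form}, and keep the same $\Gamma_0$. Then $\chi(0)=\iota\tilde e$, where $\tilde e=e_0-e_1$ is a nondegenerate Gaussian vector in $\ker C$. The cost of $W$ for $\tilde e$ is at most its cost for $e_0$.

Fix $\epsilon>0$ and one default system \eqref{sampled} that satisfies the hypotheses of Lemma \ref{lem:timing}. Since $\cU\ne\ker C$, the event $\tilde e\in\cU$ has probability zero. So there is an open cone around $\cU\setminus\{0\}$ on which the default system contributes less than $\epsilon$ to the cost.

For each unit vector of $\ker C$ outside this cone, apply Lemma \ref{lem:sub} to the line that it spans. The resulting system satisfies $\|e\|^2<\|e_W\|^2+\epsilon|\tilde e|^2$ on a conic neighborhood of that vector. By compactness, finitely many such systems suffice. Lemma \ref{lem:timing} approximates all of them, and the default system, with one pair $(N_\ell,H_\ell)$. The law that selects the schedule from the direction of $\tilde e$ is measurable and convergent. For large $\ell$ its cost exceeds that of $W$ by $O(\epsilon)$.
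\end{proof}

\begin{remark}
Without invariant zeros, Corollary \ref{cor:gain} shows that each reset direction strictly lowers the optimal cost until it vanishes at $r=d$. By Remark \ref{rem:source}, the limit of the architecture of \cite{source} is $J_p(\Sigma)$, which is zero if and only if $d\le p$. With invariant zeros the ideal law can be strictly better. If $\{0\}\ne\cU\ne\ker C$, $r\ge d$ and $e_0$ is Gaussian with zero mean, then $J_r^{\rm full}=0<c_u=J_r^{\rm part}$.
\end{remark}

\section{Numerical example}\label{sec:ex}
The values in this section are computed from the formulas above, not by simulation. Consider
\[
\dot x_i=x_{i+1}\quad(i=1,\dots,5),\qquad\dot x_6=u+v,\qquad y=(x_1,x_6),\qquad\Sigma=I .
\]
Here $A_0=A$, $\cU=\{0\}$, $\cK=\{x:\ x_1=x_2=x_6=0\}$, $p=2$ and $d=3$.

For $r=0$, let $V$ consist of the third, fourth and fifth unit vectors. Then $a$ is the $3\times3$ upper shift, the bracket in \eqref{are} is $\diag(1,0,0)$, and
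\[
X_V=\begin{bmatrix}s&s&1\\s&2s&s\\1&s&s\end{bmatrix},\qquad s=1+\sqrt2 .
\]
Thus $J_0=4+4\sqrt2$.

For $r=2$, $V=(0,0,V_3,V_4,V_5,0)^T$ is a unit vector with $|A_0V|=1$. Equation \eqref{are} gives $X_V=1/(1-a)$, where $a=V_3V_4+V_4V_5$. The least value of $a$ is $-1/\sqrt2$, so $J_2=2-\sqrt2$. Finally, Corollary \ref{cor:gain} gives $2J_2\le J_1\le J_0-\lambda_{\max}(P_0)$, where $\lambda_{\max}(P_0)\approx7.608$.

\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Reset rank & $0$ (C-UIO) & $1$ & $2$ & $3$\\ \hline
Infimum of $\mathbb E\|e\|^2$ & $9.657$ & between $1.17$ and $2.05$ & $0.586$ & $0$\\ \hline
Auxiliary states used & $0$ & $0$ & $0$ & $1$\\ \hline
\end{tabular}
\end{center}

A periodically reset observer of order six can therefore reduce the root mean square of $\|e\|$ by more than $75\%$ relative to every C-UIO of any order. No convergent R-UIO of reset rank two reaches $76\%$ relative to the C-UIO limit, whatever its order and its reset law.

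For the third-order plant simulated in \cite{source}, one finds $\cK=\{0\}$ and hence $J_0=0$. With the initialization \eqref{init}, that plant has no structural limit for linear UIOs. The improvement reported there is relative to a particular choice of gains.

\section{Conclusion}\label{sec:con}
The optimal $L_2$ transient of reset UIOs with constant gains has been determined for noise-free linear plants. Without invariant zeros, a jump of rank $r$ is worth exactly $r$ injected sensors. Neither a higher order nor knowledge of the estimation error improves on the limit reached by periodic schedules. With invariant zeros and a Gaussian initial error, the limit of implementable laws follows from the same Riccati formula and the free response of the zero dynamics.

These values are infima. The observers that approach them use large gains and fast, accurately timed resets, and no bound on their sensitivity to measurement noise is claimed. The lower bounds remain valid under any additional design constraint. The exact limits under a prescribed dwell time, or for an observer of order $n$ whose flow matrix must be Hurwitz, remain open.

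\end{document}
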